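# Optimal Sequential Classification with Training Sequences of Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to classify a stream of test samples when each class is known only through $N$ training samples. Haghifam, Tan and Khisti gave a sequential test with error probabilities $e^{-N\gamma+o(N)}$ for $\gamma$ up to the Chernoff information, without a matching converse. We construct a test with error probabilities at most $e^{-N\gamma}$, for large $N$, whenever $\gamma$ is below twice the Bhattacharyya distance. This limit cannot be raised. The test's expected sample size can be smaller than theirs by an arbitrarily large factor. At every pair of distinct distributions of full support it is within $O(\log N)$ of the minimum, and for small $\gamma$ it is within $O(1)$. More generally, for any number of classes, we determine which distribution-dependent error exponents are attainable and the least expected sample size they require at each tuple of distributions. A single test attains all these minima at once.

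## I. Introduction

A classifier is often trained once on a limited record and then applied to measurements that are paid for one at a time. The record limits the accuracy that can be reached. Within that limit, one would like to take as few measurements as the instance at hand requires.

The fixed-length problem goes back to Ziv [2] and Gutman [3], and its second-order behavior was found in [4]. Levitan and Merhav [5] allowed the required error exponent to depend on the unknown distributions. Haghifam, Tan and Khisti [1] introduced the model considered here, in which the training sequences have fixed length and the test samples arrive sequentially. Matching converses were later obtained when the training sequences also grow, for two classes in [6] and for several classes in [7]. Hsu and Shekhar [9] recently studied nonparametric power-one tests with offline data.

The strongest result we know for the model of [1] is due to Li and Wang [8]. For two classes, they find the optimal error exponents when the expected sample size obeys one budget common to all distributions. Their test spends essentially the whole budget on every instance. They also point out the difficulty of proving a tight converse when, as in [1], the sample size depends on the unknown distributions. This paper supplies such a converse and tests that meet it.

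### A. Main Contribution

Theorem 2 improves the main theorem of [1] in the range of exponents, the error prefactor, the leading constant of the sample size and the remainder term. It includes converses for the range and for the sample size. Theorem 3 shows that the test of [1] does lose in both sample size and prefactor. For $M$ classes, Theorem 4 characterizes the whole region of distribution-dependent exponents and sample sizes. Theorem 5 sharpens the optimality to a bounded number of samples under a smoothness condition.

Several ingredients come from earlier work.

- The statistic in the proof of Theorem 4 adapts those of [5], [8]. The horizon $N^2$ is from [1], and the idea of treating the test distribution as known at that horizon is from [8].
- Twice the Bhattacharyya distance already appears as an optimal exponent in [10] and is a case of the Rényi exponent in [8]. We claim no novelty for this value.
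- Mixture likelihood ratios [12], [15], and the use of a separate martingale for each null distribution [13], are standard. Bounded-regret mixture tests are known for finitely many alternatives [14].
- Boroumand and Guillén i Fàbregas [11] removed a polynomial prefactor in a fixed-length problem with a known null by directing the test toward the training type.

Our construction gives each null its own prior. The prior is concentrated at the instances for which that null is the hardest one to exclude.

### B. Paper Outline

Section II treats two classes and Section III treats $M$ classes. The proofs are in Section IV, except that of Theorem 3, which is in the Appendix.

### C. Notations

The alphabet $\mathcal X$ is finite, $\kappa=|\mathcal X|-1\ge1$, and logarithms are natural. Let $\Theta=\mathcal P(\mathcal X)^M$, and let $\Theta^\circ$ consist of the tuples whose components have full support. A tuple in $\Theta^\circ$ with pairwise distinct components is *proper*. We write $D(\mathbf P\|\mathbf Q)=\sum_kD(P_k\|Q_k)$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are those of $\ell_1$.

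The positive constants $c,K$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on the true distributions and the required exponents, but not on $N$.

For $0<a\le1$ define
$$B_a(P,Q)=-(1+a)\log\sum_xP(x)^{\frac1{1+a}}Q(x)^{\frac a{1+a}}.$$
Then $B:=B_1$ is twice the Bhattacharyya distance. With $G\propto P^{1/(1+a)}Q^{a/(1+a)}$, we have
$$D(V\|P)+aD(V\|Q)=B_a(P,Q)+(1+a)D(V\|G).\tag{1}$$
The Chernoff information is $C(P,Q)=\min_V\max\{D(V\|P),D(V\|Q)\}$. For a proper pair, taking $V=G$ and $V=P$ in (1) with $a=1$ gives
$$C(P,Q)<B(P,Q)<D(P\|Q).\tag{2}$$

## II. Binary Sequential Classification

### A. Problem Statement and Existing Results

Under $\mathbb P_{i,\mathbf P}$, the training sequence $X_k^N$ is i.i.d. $P_k$ for each $k$, the test samples $Y_1,Y_2,\dots$ are i.i.d. $P_i$, and all sequences are independent. Neither $i$ nor $\mathbf P$ is known.

A *test* $(T,\phi)$ sees the training sequences, reads test samples up to a stopping time $T$, and outputs a class $\phi$. It may be randomized, and failing to stop counts as an error. Its error probabilities are $\varepsilon_i(\mathbf P)=\mathbb P_{i,\mathbf P}(\phi\ne i)$. Asymptotic statements refer to sequences of tests indexed by $N$.

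Let $\hat X_k$ and $\hat Y_n$ be the types of $X_k^N$ and $Y^n$. Let $\hat R_k=(N\hat X_k+n\hat Y_n)/(N+n)$ be their pooled type. The generalized Jensen–Shannon score of class $k$ is
$$S_k(n)=ND(\hat X_k\|\hat R_k)+nD(\hat Y_n\|\hat R_k).$$
For every distribution $P$,
$$ND(\hat X_k\|P)+nD(\hat Y_n\|P)=S_k(n)+(N+n)D(\hat R_k\|P).\tag{3}$$

For $0<\gamma<D(P_2\|P_1)$, let $s_\gamma$ be the unique solution [1, Lemma 4] of
$$\min_R\{D(P_2\|R)+sD(P_1\|R)\}=\gamma.\tag{4}$$
The minimizer is $R_\gamma=(P_2+s_\gamma P_1)/(1+s_\gamma)$. In the notation of [1], $s_\gamma=1/\beta^\star_\gamma$. For larger $\gamma$ we set $s_\gamma=\infty$.

**Theorem 1** ([1, Theorem 2]). *Consider the test that stops when a score reaches $\gamma N$, or at time $N^2$, and rejects the class whose score reached the threshold. If $0<\gamma\le C(P_1,P_2)$, then*
$$\varepsilon_1(\mathbf P)\le e^{-N\gamma+o(N)},\qquad \mathbb E_{1,\mathbf P}T=Ns_\gamma(1+o(1)).$$
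*The same holds with the classes exchanged.*

### B. Main Results

The optimal sample size is governed by
$$t_\gamma=\inf\Big\{t>0:\ D(\mathbf P\|\mathbf Q)+tD(P_1\|Q_2)\ge\min\{\gamma,B(Q_1,Q_2)\}\ \text{ for all }\mathbf Q\in\Theta\Big\}.\tag{5}$$

**Theorem 2.** *For every $\gamma>0$ there is a test with $T\le N^2$, depending only on $\gamma$, $N$ and $\mathcal X$, with the following properties at every proper pair $\mathbf P$. Write $B=B(P_1,P_2)$. All statements also hold with the classes exchanged.*

1. *(Error.) We have*
$$\varepsilon_1(\mathbf P)\le\tfrac12e^{-N\min\{\gamma,B\}}+O(N^{4\kappa})e^{-NB}.$$
*In particular, if $\gamma<B$, then $\varepsilon_1(\mathbf P)\le e^{-N\gamma}$ for all large $N$.*

2. *(Sample size.) We have*
$$\mathbb E_{1,\mathbf P}T=Nt_\gamma+O(\log N),\qquad t_\gamma\le\min\{1,s_\gamma\},$$
*and $t_\gamma<1$ whenever $\gamma\le B$. If $s_\gamma<\infty$ and $B(P_1,R_\gamma)\ge\gamma$, then $t_\gamma=s_\gamma$ and the remainder is $O(1)$. In every other case $t_\gamma<s_\gamma$.*

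3. *(Converse for the sample size.) Let $(T',\phi')$ be any test whose errors at each proper pair $\mathbf Q$ are at most $N^{O(1)}e^{-N\min\{\gamma,B(Q_1,Q_2)\}}$. Then*
$$\mathbb E_{1,\mathbf P}T'\ge Nt_\gamma-O(\log N).$$
*If $s_\gamma<\infty$ and $B(P_1,R_\gamma)>\gamma$, then any test whose errors are $O(e^{-N\gamma})$ at each proper pair with $B(Q_1,Q_2)>\gamma$ satisfies*
$$\mathbb E_{1,\mathbf P}T'\ge Ns_\gamma-O(1).$$

4. *(Converse for the range.) No test makes both $\varepsilon_1(P_1,P_2)$ and $\varepsilon_2(P_2,P_1)$ decay with an exponent larger than $B$.*

**Remark 1.** Replacing the minimum in (5) by $\gamma$ gives $s_\gamma$. Thus the test of [1] collects evidence $N\gamma$ against every competing pair, including pairs for which part 4 rules out the exponent $\gamma$. Avoiding this expense produces the first-order gain. As $\gamma\to0$ we have $R_\gamma\to P_2$, so the matching $O(1)$ bounds hold at each proper pair for all small $\gamma$.

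### C. Comparison to the Haghifam–Tan–Khisti Scheme

By (2), Theorem 2 covers the whole range of $\gamma$ in Theorem 1, and it never uses more than $Ns_\gamma+O(1)$ samples on average. The next result measures the gap between the two tests.

**Theorem 3.** *Let $\mathbf P$ be a proper pair.*

1. *For every $\gamma>0$, $s_\gamma/t_\gamma\ge s_\gamma\ge e^{\gamma-1}-1$.*
2. *For every sufficiently small $\gamma>0$, the test of Theorem 1 has $\varepsilon_2(\mathbf P)\ge cN^{\kappa/2}e^{-N\gamma}$ for all large $N$.*

The Chernoff information is unbounded, so the ratio in part 1 is unbounded even within the range of Theorem 1. For example, let $P_1=(0.999,0.001)$ and $P_2=(0.001,0.999)$. Then $C\approx2.76$ and $B\approx5.52$. At $\gamma=2.75$ and for large $N$, the test of [1] takes more than $4.7N$ samples on average, while ours takes fewer than $N$.

For small $\gamma$ the leading constants agree. There, part 2 shows that our error probability is smaller by a factor of order at least $N^{\kappa/2}$.

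## III. Sequential Classification with Multiple Classes

### A. Problem Statement

We keep the model of Section II-A, now with $M\ge2$ classes. A *profile* is a list $\lambda=(\lambda_1,\dots,\lambda_M)$ of bounded functions $\Theta\to[0,\infty)$. A test *attains* $\lambda$ if
$$\varepsilon_i(\mathbf P)\le e^{-N\lambda_i(\mathbf P)+o(N)}\qquad\text{for every }i\text{ and every }\mathbf P\in\Theta.$$

**Definition 1.** A profile is *separated* if, whenever $j\ne k$ and $Q_j=Q'_k$, no $\mathbf V\in\Theta$ satisfies both $D(\mathbf V\|\mathbf Q)<\lambda_j(\mathbf Q)$ and $D(\mathbf V\|\mathbf Q')<\lambda_k(\mathbf Q')$.

Given the true instance $(i,\mathbf P)$, define for each class $j$
$$F_{j,t}(\mathbf Q)=D(\mathbf P\|\mathbf Q)+tD(P_i\|Q_j)-\lambda_j(\mathbf Q),\qquad t_j=\inf\{t>0:F_{j,t}\ge0\text{ on }\Theta\}.$$
Let $t^\lambda(i,\mathbf P)$ be the second largest of $t_1,\dots,t_M\in[0,\infty]$, counted with multiplicity. If $\lambda_i(\mathbf P)>0$, then $F_{i,t}(\mathbf P)<0$ for all $t$. In that case $t_i=\infty$ and $t^\lambda(i,\mathbf P)=\max_{j\ne i}t_j$.

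### B. Main Results

**Theorem 4.** *Let $\lambda$ be an upper semicontinuous profile.*

1. *Some test attains $\lambda$ if and only if $\lambda$ is separated.*
2. *Every test attaining $\lambda$ has $\mathbb P_{i,\mathbf P}(T\le tN)\to0$ for all $(i,\mathbf P)$ and all $t<t^\lambda(i,\mathbf P)$.*
3. *If $\lambda$ is separated, one test attains $\lambda$ and has $\mathbb E_{i,\mathbf P}T/N\to t^\lambda(i,\mathbf P)$ for all $i$ and all $\mathbf P\in\Theta$.*

Once the error requirements are fixed, there is therefore no first-order tradeoff between the sample sizes at different instances. To control the lower-order terms we use a more refined test $\Phi^\lambda$, which we now construct.

*Centers.* For a function $f$ on $\Theta^\circ$, let $\nabla f$ be the array of derivatives $\partial f/\partial\theta_k(x)$ in the parametrization $Q_k(x)\propto e^{\theta_k(x)}$. Each row of this array sums to zero. For $i\ne j$, a tuple $\mathbf Q\in\Theta^\circ$, an array $g$ with zero row sums and $s>0$, define $\mathbf U$ by
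$$U_k=Q_k-g_k\quad(k\ne j),\qquad U_j=Q_j-g_j+s(Q_j-U_i).\tag{6}$$
Consider the equation
$$D(\mathbf U\|\mathbf Q)+sD(U_i\|Q_j)=\lambda_j(\mathbf Q).\tag{7}$$
Let $\Psi_{ij}(\mathbf Q)$ consist of $\mathbf Q$ and all $\mathbf U\in\Theta^\circ$ that satisfy (6) and (7) for some $s>0$, with $g=0$ or, when it exists, $g=\nabla\lambda_j(\mathbf Q)$. For $\mathbf Q\notin\Theta^\circ$ let $\Psi_{ij}(\mathbf Q)=\{\mathbf Q\}$.

For each $g$, either $\mathbf U$ does not depend on $s$ or the left side of (7) is strictly convex in $s$. Hence $|\Psi_{ij}(\mathbf Q)|\le5$.

*Mixtures.* Let $w_{ij}^{\mathbf Q}$ be the probability density on $\Theta$ proportional to
$$\big(1+\sqrt N\operatorname{dist}(\mathbf U,\Psi_{ij}(\mathbf Q))\big)^{-M\kappa-1}.$$
Let $L_n(i,\mathbf U)$ be the likelihood of the training sequences and $Y^n$ under $\mathbb P_{i,\mathbf U}$, and put
$$\bar L_n(j,\mathbf Q)=\frac1{M-1}\sum_{i\ne j}\int L_n(i,\mathbf U)\,w_{ij}^{\mathbf Q}(\mathbf U)\,d\mathbf U.$$

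*Stopping and decision.* Class $j$ is permanently excluded at time
$$\tau_j=\inf\big\{n\ge1:\ \bar L_n(j,\mathbf Q)\ge2e^{N\lambda_j(\mathbf Q)}L_n(j,\mathbf Q)\ \text{ for all }\mathbf Q\in\Theta\big\}.\tag{8}$$
The test $\Phi^\lambda$ stops when at most one class remains, or at time $N^2$. If exactly one class remains, it outputs that class. Otherwise it uses the nearest-neighbor rule (as in [7]) and outputs a minimizer of $S_k(T)$.

**Definition 2.** The instance $(i,\mathbf P)$ is *regular* if $\mathbf P\in\Theta^\circ$, $\lambda_i(\mathbf P)>0$, and the following holds for each $j\ne i$. We have $0<t_j<\infty$, and there is $\mathbf Q^j\in\Theta^\circ$ with $Q^j_j\ne P_i$ such that
$$F_{j,t_j}(\mathbf Q^j)=0,\qquad F_{j,t_j}(\mathbf Q)\ge c\|\mathbf Q-\mathbf Q^j\|^2\quad\text{for all }\mathbf Q\in\Theta.\tag{9}$$
The class $j$ is then called *smooth* if $D(Q^j_j\|P_j)\ne D(P_i\|P_j)$ and one of the following holds:

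- (a) $\lambda_j$ is twice continuously differentiable near $\mathbf Q^j$;
- (b) $\lambda_j$ is Lipschitz near $\mathbf Q^j$, and $\mathbf Q^j$ minimizes $D(\mathbf P\|\mathbf Q)+t_jD(P_i\|Q_j)$.

Write $b_i(\mathbf P)=\min_{k\ne i}B(P_i,P_k)$ and $J=\{j\ne i:t_j=t^\lambda(i,\mathbf P)\}$.

**Theorem 5.** *For any profile $\lambda$ and all $\mathbf P\in\Theta^\circ$, the test $\Phi^\lambda$ satisfies*
$$\varepsilon_i(\mathbf P)\le\tfrac12e^{-N\lambda_i(\mathbf P)}+O(N^{4\kappa})e^{-Nb_i(\mathbf P)}.\tag{10}$$
*Suppose that $(i,\mathbf P)$ is regular. Put $r_N=1$ if every $j\in J$ is smooth, and $r_N=\log N$ otherwise.*

1. *We have $\mathbb E_{i,\mathbf P}T=Nt^\lambda(i,\mathbf P)+O(\sqrt N)$. If $|J|=1$, the remainder is $O(r_N)$.*

2. *Let $(T',\phi')$ be any test, which may also abstain, such that*
$$\mathbb P_{i,\mathbf P}(\phi'\ne i)=O(1/N),\qquad \mathbb P_{j,\mathbf Q^j}(\phi'=i)\le\Gamma_Ne^{-N\lambda_j(\mathbf Q^j)}\quad(j\in J).$$
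*Then, whatever the size of $J$,*
$$\mathbb E_{i,\mathbf P}(T-T')^+=O\big(r_N+\log(1+\Gamma_N)\big).\tag{11}$$

The competitor in (11) may be designed with knowledge of $\mathbf P$. Note also that (11) compares the two stopping times on the same data, which is stronger than comparing their means.

### C. Comparison to Earlier Multi-Class and Fixed-Budget Tests

For $\gamma>0$ and $0<a\le1$, consider the continuous profile
$$\lambda_j(\mathbf Q)=\min\Big\{\gamma,\ \min_{k\ne j}B_a(Q_k,Q_j)\Big\}.\tag{12}$$
Lemma 4 below shows that every instance with proper $\mathbf P$ is regular for this profile. Let $s_j$ and $R_j$ be defined by (4) with $(P_i,P_j)$ in place of $(P_1,P_2)$.

**Corollary 1.** *Take $a=1$ in (12), and let $\mathbf P$ be proper. If $\gamma<b_i(\mathbf P)$, then $\Phi^\lambda$ has $\varepsilon_i(\mathbf P)\le e^{-N\gamma}$ for large $N$. For every $\gamma$,*
$$\lim_{N\to\infty}\frac{\mathbb E_{i,\mathbf P}T}{N}=\max_{j\ne i}t_j\le\min\Big\{1,\max_{j\ne i}s_j\Big\}.$$
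*Moreover, $\mathbb E_{i,\mathbf P}(T-T')^+=O(\log N)$ for every test with $\varepsilon_j(\mathbf Q)\le N^{O(1)}e^{-N\lambda_j(\mathbf Q)}$ for each $j$ and each $\mathbf Q\in\Theta^\circ$.*

By comparison, [1, Theorem 5] requires $\gamma\le\min_{j\ne k}C(P_j,P_k)$ and has leading constant $\max_{j\ne i}s_j$.

**Remark 2.** The profile (12) is separated. Suppose that $Q_j=Q'_k=R$ and $D(\mathbf V\|\mathbf Q)<\lambda_j(\mathbf Q)$. By (1), $\lambda_j(\mathbf Q)\le D(V_k\|Q_k)+D(V_k\|R)$, so $D(V_j\|R)<D(V_k\|R)$. The second inequality in Definition 1 would give the reverse strict inequality. Theorem 4 therefore extends the first-order conclusions of Theorem 2 and Corollary 1 to distributions without full support.

**Corollary 2.** *Let $M=2$ and $a<1$, and let $\mathcal K\subset\Theta^\circ$ be compact. If $\gamma$ in (12) is large enough, then at each proper $\mathbf P\in\mathcal K$ and for all large $N$, the test $\Phi^\lambda$ satisfies*
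$$\varepsilon_1(\mathbf P)\le e^{-NB_a(P_2,P_1)},\qquad\varepsilon_2(\mathbf P)\le e^{-NB_a(P_1,P_2)},\qquad\mathbb E_{i,\mathbf P}T=aN+O(1).$$

These exponents are the Rényi terms that bound every test with budget $aN$ in [8]. The results there concern exponents only. Corollary 2 removes the factor $e^{o(N)}$ at the cost of $O(1)$ samples.

**Remark 3.** We do not determine the coefficient of $\log N$ at instances that are not smooth. Our remainder terms are not uniform in $\mathbf P$, and we do not address the cost of evaluating (8).

## IV. Proofs of the Main Results

We use Wald's identity and three standard inequalities.

- *Types:* a given type $V$ of $n$ i.i.d. samples from $P$ has probability at most $e^{-nD(V\|P)}$, and there are at most $(n+1)^\kappa$ types.
- *Hoeffding's maximal inequality:* some partial sum of $n$ independent, bounded, centered variables exceeds $y$ in absolute value with probability at most $2e^{-cy^2/n}$.
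- *Ville's inequality:* a nonnegative supermartingale with initial mean at most one ever reaches $y$ with probability at most $1/y$.

### A. Preliminary Lemmas

The first lemma controls the decision at the horizon.

**Lemma 1.** *For $\mathbf P\in\Theta^\circ$ and $k\ne i$,*
$$\mathbb P_{i,\mathbf P}\big(S_k(N^2)\le S_i(N^2)\big)=O(N^{4\kappa})e^{-NB(P_i,P_k)}.$$

*Proof.* Let $n=N^2$ and $\delta=\|\hat R_i-P_i\|$. Since $\|\hat R_k-\hat R_i\|\le2/N$, we have $\|\hat R_k-P_i\|\le\delta+2/N$. The function $B(\cdot,P_k)$ is convex and is differentiable at $P_i$. Hence
$$B(\hat R_k,P_k)\ge B(P_i,P_k)-K(\delta+2/N).$$
On the event in question, $S_i(n)\ge S_k(n)\ge ND(\hat X_k\|\hat R_k)$. By (3), (1) and Pinsker's inequality,
$$\begin{aligned}
&ND(\hat X_i\|P_i)+nD(\hat Y_n\|P_i)+ND(\hat X_k\|P_k)\\
&\quad\ge ND(\hat X_k\|\hat R_k)+ND(\hat X_k\|P_k)+nD(\hat R_i\|P_i)\\
&\quad\ge NB(P_i,P_k)-KN\delta-2K+\tfrac12(N\delta)^2\\
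&\quad\ge NB(P_i,P_k)-O(1).
\end{aligned}$$
Summing over the $O(N^{4\kappa})$ possible triples $(\hat X_i,\hat X_k,\hat Y_n)$ proves the claim. ∎

The next two lemmas bound the cost of mixing.

**Lemma 2.** *Let $\mathbf P\in\Theta^\circ$ and $i\ne j$. For large $N$, all $n$, all data and all $\mathbf Q\in\Theta$,*
$$\log\frac{L_n(i,\mathbf P)}{\bar L_n(j,\mathbf Q)}\le K\Big(1+\frac nN\Big)+K\log\big(1+\sqrt N\operatorname{dist}(\mathbf P,\Psi_{ij}(\mathbf Q))\big).$$

*Proof.* The set $\Theta$ has dimension $M\kappa$ and there are at most five centers. The normalizing constant of $w_{ij}^{\mathbf Q}$ is therefore at most $KN^{-M\kappa/2}$.

Let $\mathcal B$ be the ball of radius $N^{-1/2}$ about $\mathbf P$ in the affine hull of $\Theta$. It lies in $\Theta^\circ$ for large $N$, and its volume is $cN^{-M\kappa/2}$. On $\mathcal B$, the density $w_{ij}^{\mathbf Q}$ is thus at least
$$c\big(1+\sqrt N\operatorname{dist}(\mathbf P,\Psi_{ij}(\mathbf Q))\big)^{-M\kappa-1}$$
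times the uniform density on $\mathcal B$.

By symmetry, the linear Taylor term of $\log U_k(x)$ about $\mathbf P$ averages to zero over $\mathcal B$. The average of $\log U_k(x)$ is therefore at least $\log P_k(x)-K/N$. By Jensen's inequality, the average of $L_n(i,\mathbf U)$ over $\mathcal B$ is at least $L_n(i,\mathbf P)e^{-K(MN+n)/N}$. ∎

**Lemma 3.** *If $(i,\mathbf P)$ is regular and $j$ is smooth, then $\operatorname{dist}(\mathbf P,\Psi_{ij}(\mathbf Q))\le K\|\mathbf Q-\mathbf Q^j\|$ for all $\mathbf Q\in\Theta$.*

*Proof.* Take $g=\nabla\lambda_j(\mathbf Q)$ in case (a) and $g=0$ in case (b). In both cases $g$ and $\lambda_j$ are Lipschitz near $\mathbf Q^j$.

The gradient of $D(P\|Q)$ in the parameters $\theta$ of $Q$ is $Q-P$. The first-order condition at $\mathbf Q^j$, for $F_{j,t_j}$ in case (a) and for the stated objective in case (b), is thus
$$Q^j_k-P_k+\mathbf 1\{k=j\}\,t_j(Q^j_j-P_i)=g_k\qquad\text{for all }k.$$
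This says that (6) gives $\mathbf U=\mathbf P$ at $(\mathbf Q,s)=(\mathbf Q^j,t_j)$. Equation (7) holds there because $F_{j,t_j}(\mathbf Q^j)=0$. At this point, the $s$-derivative of the left side of (7) is
$$\sum_x\big(Q^j_j(x)-P_i(x)\big)\log\frac{P_j(x)}{Q^j_j(x)}+D(P_i\|Q^j_j)=D(P_i\|P_j)-D(Q^j_j\|P_j)\ne0.$$
By the implicit function theorem, (7) has a nearby root $s$ that depends smoothly on $(\mathbf Q,g,\lambda_j(\mathbf Q))$. The corresponding $\mathbf U$ belongs to $\Psi_{ij}(\mathbf Q)$ and is Lipschitz in $\mathbf Q$. This proves the bound near $\mathbf Q^j$. Elsewhere it holds because $\Theta$ is bounded. ∎

The last lemma verifies Definition 2 for the profiles (12). When $s_j<\infty$, let $\mathbf P^{(j)}$ be $\mathbf P$ with $P_j$ replaced by $R_j$. Put $\zeta_j=\log\sum_xP_i(x)^{1+a}P_j(x)^{-a}$.

**Lemma 4.** *For the profile (12) and proper $\mathbf P$, the instance $(i,\mathbf P)$ is regular. Moreover, for $j\ne i$:*

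1. *We have $t_j\le a$, with strict inequality if $\gamma<\zeta_j$. If $M=2$ and $\gamma>\zeta_j$, then $t_j=a$ and $j$ is smooth.*
2. *We have $t_j\le s_j$, with equality if and only if $s_j<\infty$ and $\lambda_j(\mathbf P^{(j)})=\gamma$. In that case $\mathbf Q^j=\mathbf P^{(j)}$ and $j$ is smooth.*

*Proof.* Clearly $\lambda_k(\mathbf P)>0$ for every $k$. Outside $\Theta^\circ$ we have $F_{j,t}=\infty$. On $\Theta^\circ$,
$$\begin{aligned}
F_{j,a}(\mathbf Q)=\sum_{k\ne i}D(P_k\|Q_k)&+\big[D(P_i\|Q_i)+aD(P_i\|Q_j)-B_a(Q_i,Q_j)\big]\\
&+\big[B_a(Q_i,Q_j)-\lambda_j(\mathbf Q)\big].
\end{aligned}\tag{13}$$
All three terms are nonnegative by (1) and (12).

For $0\le t\le a$, the minimum of $F_{j,t}$ is attained in the compact set
$$\{\mathbf Q:D(\mathbf P\|\mathbf Q)\le\gamma+D(P_i\|P_j)\}\subset\Theta^\circ.$$
The minimum is therefore continuous in $t$. It is negative at $t=0$, as seen by taking $\mathbf Q=\mathbf P$, and it is nonnegative at $t=a$. Hence $0<t_j\le a$, and $F_{j,t_j}$ attains the minimum value $0$ at some $\mathbf Q^j\in\Theta^\circ$.

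If $Q^j_j=P_i$, then (1) gives $\lambda_j(\mathbf Q^j)\le B_a(Q^j_i,P_i)\le D(P_i\|Q^j_i)$. This would imply $F_{j,t_j}(\mathbf Q^j)\ge D(P_j\|P_i)>0$. Thus $Q^j_j\ne P_i$.

To obtain the growth bound in (9), fix one coordinate of each $\theta_k$ at zero and let $A(\theta)=\log\sum_xe^{\theta(x)}$. The Hessian of $A$ is positive definite. The function $F_{j,t}$ is the maximum of $M$ functions of $\theta$. Up to affine terms, these are $\sum_lA(\theta_l)+tA(\theta_j)$ and, for $k\ne j$,
$$\sum_{l\ne j,k}A(\theta_l)+(1+t-a)A(\theta_j)+(1+a)A\Big(\frac{\theta_k+a\theta_j}{1+a}\Big).$$
For $t>0$, each has a positive definite Hessian. So $F_{j,t_j}$ is convex, and it is strongly convex on the unit ball about its minimizer $\theta^*$. It follows that $F_{j,t_j}\ge c\min\{\|\theta-\theta^*\|^2,1\}$. The map $\theta\mapsto\mathbf Q$ is bounded and Lipschitz, which gives (9).

For part 1, the first two terms of (13) vanish exactly when $Q_k=P_k$ for $k\ne i$ and $Q_i\propto P_i^{1+a}P_j^{-a}$. At this point $B_a(Q_i,Q_j)=\zeta_j$. If $\gamma<\zeta_j$, the third term is positive there, so $F_{j,a}$ has no zero and $t_j<a$.

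If $M=2$ and $\gamma>\zeta_j$, this point is a zero of $F_{j,a}$. Since $Q_j=P_j\ne P_i$, the function $F_{j,t}$ is negative there for $t<a$, so $t_j=a$. Near this point $\lambda_j(\mathbf Q)=B_a(Q_i,Q_j)$, and $D(Q^j_j\|P_j)=0<D(P_i\|P_j)$. Hence $j$ is smooth by (a).

For part 2, we may assume $s_j<\infty$. Write
$$F_{j,s_j}(\mathbf Q)=\big[D(\mathbf P\|\mathbf Q)+s_jD(P_i\|Q_j)-\gamma\big]+\big[\gamma-\lambda_j(\mathbf Q)\big].$$
Both brackets are nonnegative, and the first vanishes only at $\mathbf P^{(j)}$. So $t_j\le s_j$, and equality forces $\mathbf Q^j=\mathbf P^{(j)}$ and $\lambda_j(\mathbf P^{(j)})=\gamma$.

Conversely, if $\lambda_j(\mathbf P^{(j)})=\gamma$, then $F_{j,t}(\mathbf P^{(j)})<0$ for $t<s_j$, so $t_j=s_j$. In this case (b) holds. Convexity gives $D(R_j\|P_j)\le\frac{s_j}{1+s_j}D(P_i\|P_j)<D(P_i\|P_j)$, so $j$ is smooth. ∎

### B. Proof of Theorem 4

*Converse.* We use the following change of measure. Suppose that $\frac1N\log\frac{d\mathbb P}{d\mathbb P'}\to I$ in $\mathbb P$-probability, and that $\mathbb P'(E_N)\le e^{-NI'+o(N)}$ with $I'>I$. Then, for $0<\eta<I'-I$,
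$$\mathbb P(E_N)\le o(1)+e^{N(I+\eta)}\mathbb P'(E_N)\to0.\tag{14}$$

Suppose that a test attains $\lambda$, and that $j,k,\mathbf Q,\mathbf Q',\mathbf V$ violate Definition 1. Let $\mathbb P$ draw the training sequences from $\mathbf V$ and all test samples from $Q_j=Q'_k$. Its density with respect to $\mathbb P_{j,\mathbf Q}$ involves only the training data. So (14) applies with $I=D(\mathbf V\|\mathbf Q)$ and gives $\mathbb P(\phi\ne j)\to0$. In the same way $\mathbb P(\phi\ne k)\to0$, a contradiction. Thus separation is necessary.

Next let $0<t<t^\lambda(i,\mathbf P)$. For each output $k$ there is $j\ne k$ with $t_j>t$, and hence some $\mathbf Q$ with $F_{j,t}(\mathbf Q)<0$. The event $\{T\le tN,\ \phi=k\}$ is determined by time $\lfloor tN\rfloor$ and is an error under $\mathbb P_{j,\mathbf Q}$. Apply (14) to the data up to that time, with
$$I=D(\mathbf P\|\mathbf Q)+tD(P_i\|Q_j)<\lambda_j(\mathbf Q).$$
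The event has vanishing probability under $\mathbb P_{i,\mathbf P}$. Summing over $k$ proves part 2.

*Achievability.* Let $\lambda$ be separated. With $\hat{\mathbf X}=(\hat X_1,\dots,\hat X_M)$, define
$$W_j(n)=\inf_{\mathbf Q\in\Theta}\big\{ND(\hat{\mathbf X}\|\mathbf Q)+nD(\hat Y_n\|Q_j)-N\lambda_j(\mathbf Q)\big\}.$$
Stop when at most one class has $W_j(n)<-N^{2/3}$, or at time $N^2$. Output a minimizer of $W_j(T)$.

Fix $\eta>0$. We claim that, for large $N$ and any data, at most one class has $W_j(N^2)<-\eta N$. Otherwise there are $j\ne k$ and, for infinitely many $N$, data and tuples $\mathbf Q_N,\mathbf Q'_N$ such that
$$D(\hat{\mathbf X}\|\mathbf Q_N)+ND(\hat Y_{N^2}\|Q_{N,j})<\lambda_j(\mathbf Q_N)-\eta,$$
and likewise for $(k,\mathbf Q'_N)$. Along a subsequence, $(\hat{\mathbf X},\mathbf Q_N,\mathbf Q'_N)$ converges to some $(\mathbf V,\mathbf Q,\mathbf Q')$. Since $\lambda$ is bounded, Pinsker's inequality gives $Q_j=Q'_k$. Lower semicontinuity of $D$ and upper semicontinuity of $\lambda$ give
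$$D(\mathbf V\|\mathbf Q)\le\lambda_j(\mathbf Q)-\eta,\qquad D(\mathbf V\|\mathbf Q')\le\lambda_k(\mathbf Q')-\eta.$$
This contradicts separation and proves the claim.

For large $N$, at most one class therefore has $W_j(T)<-\eta N$, whichever way the test stops. So $\phi\ne i$ implies $W_i(T)\ge-\eta N$, and hence
$$ND(\hat{\mathbf X}\|\mathbf P)+TD(\hat Y_T\|P_i)\ge N(\lambda_i(\mathbf P)-\eta).$$
A union bound over $T\le N^2$ and over types gives $\varepsilon_i(\mathbf P)\le N^{O(1)}e^{-N(\lambda_i(\mathbf P)-\eta)}$. Since $\eta$ is arbitrary, the test attains $\lambda$.

It remains to bound the sample size. Let $t>t^\lambda(i,\mathbf P)$, $n=\lceil tN\rceil$ and $\delta=N^{-2/5}$. With probability $1-O(e^{-cN^{1/5}})$, we have coordinatewise $\hat Y_n\ge(1-\delta)P_i$ and $\hat X_k\ge(1-\delta)P_k$ for all $k$.

Let $h$ be the binary entropy function. If $V=(1-\delta)P+\delta\tilde P$, then $H(V)\le(1-\delta)H(P)+\delta H(\tilde P)+h(\delta)$. Hence, for every $Q$,
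$$D(V\|Q)\ge(1-\delta)D(P\|Q)-h(\delta).$$
On the above event, each class with $t_j<t$ thus satisfies, for large $N$,
$$W_j(n)/N\ge-\delta\sup\lambda_j-(M+t)h(\delta)>-N^{-1/3}.$$
There are at least $M-1$ such classes, so $T\le n$. Since $T\le N^2$ always, $\mathbb E_{i,\mathbf P}T\le tN+1+o(1)$. Together with part 2, this completes the proof. ∎

### C. Proof of Theorem 5

*Error probability.* Under $\mathbb P_{j,\mathbf Q}$, the ratio $\bar L_n(j,\mathbf Q)/L_n(j,\mathbf Q)$ is a nonnegative supermartingale with initial mean at most one. By Ville's inequality,
$$\mathbb P_{j,\mathbf Q}(\tau_j<\infty)\le\tfrac12e^{-N\lambda_j(\mathbf Q)}\qquad\text{for all }N,\ j,\ \mathbf Q.\tag{15}$$
If $\tau_i=\infty$ and $\phi\ne i$, then the nearest-neighbor rule erred at time $N^2$. Lemma 1 now gives (10).

For the rest of the proof, fix a regular instance, and write $\mathbb P$ and $\mathbb E$ for its law and expectation. In Steps 1–3 fix $j\ne i$, and put
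$$t=t_j,\qquad \mathbf Q^*=\mathbf Q^j,\qquad F=F_{j,t},\qquad \mu=D(P_i\|Q^*_j)>0.$$
Let $\rho=1$ if $j$ is smooth and $\rho=\log N$ otherwise. Define
$$Z_n=\log\frac{L_n(i,\mathbf P)}{L_n(j,\mathbf Q^*)}-N\lambda_j(\mathbf Q^*),\qquad\sigma_j=\inf\{n\ge0:Z_n\ge0\}.$$
Thus $\sigma_j$ is the stopping time of a one-sided probability ratio test between two known laws. The increments of $Z_n$ are i.i.d. and bounded, with mean $\mu$. Since $F(\mathbf Q^*)=0$, we have $\mathbb EZ_n=\mu(n-Nt)$.

Finally, let $\xi_n$ be the array with rows
$$\xi_{n,k}=N(\hat X_k-P_k)+\mathbf 1\{k=j\}\,(n\hat Y_n-NtP_i).$$

*Step 1: the time $\sigma_j$.* Let
$$\Delta=N\|\hat{\mathbf X}-\mathbf P\|+\max_{n\le(t+1)N}n\|\hat Y_n-P_i\|.$$
Hoeffding's maximal inequality gives $\mathbb P(\Delta>y)\le Ke^{-cy^2/N}$. For $n\le(t+1)N$ we have $|Z_n-\mu(n-Nt)|\le K\Delta$. When $\Delta\le cN$, it follows that $|\sigma_j-Nt|\le K\Delta+1$ and $\|\xi_{\sigma_j}\|\le\Delta+|\sigma_j-Nt|$. Therefore
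$$\mathbb P\big(|\sigma_j-Nt|+\|\xi_{\sigma_j}\|>y\big)\le Ke^{-cy^2/N}\qquad(0\le y\le N).\tag{16}$$
Hoeffding's inequality also gives
$$\mathbb P(\sigma_j>n)\le\mathbb P(Z_n<0)\le Ke^{-cn}\qquad(n\ge(t+1)N).\tag{17}$$
We have $0\le Z_{\sigma_j}\le Z_0^++K$. Also $\mathbb EZ_0^+=O(1)$, because $Z_0\le KN$ and $\mathbb P(Z_0>0)\le Ke^{-cN}$. Wald's identity gives $\mu\,\mathbb E\sigma_j=\mathbb EZ_{\sigma_j}+\mu Nt$. Combining this with (16) and (17),
$$\mathbb E\sigma_j=Nt+O(1),\qquad\mathbb E|\sigma_j-Nt|=O(\sqrt N).\tag{18}$$

*Step 2: a sufficient condition for exclusion.* We show that there are constants $c_0,K_0>0$ such that, for large $N$ and $n\ge1$,
$$\|\xi_n\|\le c_0N\quad\text{and}\quad Z_n\ge K_0\big(\rho+\|\xi_n\|^2/N\big)\quad\Longrightarrow\quad\tau_j\le n.\tag{19}$$

The entries of $\xi_n$ sum to $n-Nt$, so the first condition gives $n\le KN$. The power of $Q_k(x)$ in $L_n(j,\mathbf Q)$ is
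$$NP_k(x)+\mathbf 1\{k=j\}NtP_i(x)+\xi_{n,k}(x),$$
which is positive if $c_0$ is small. The inequality in (8) therefore holds trivially for $\mathbf Q\notin\Theta^\circ$. For $\mathbf Q\in\Theta^\circ$, the same expression for the powers gives the identity
$$\log\frac{L_n(i,\mathbf P)}{L_n(j,\mathbf Q)}-N\lambda_j(\mathbf Q)=Z_n+NF(\mathbf Q)+\sum_{k,x}\xi_{n,k}(x)\log\frac{Q^*_k(x)}{Q_k(x)}.\tag{20}$$

Let $u=\max_{k,x}|\log(Q_k(x)/Q^*_k(x))|$. We claim that $F(\mathbf Q)\ge c\min\{u^2,u\}$. If $u$ exceeds a large constant, then $Q_k(x)\le e^{-u}$ for some $k,x$, and
$$F(\mathbf Q)\ge P_k(x)u-\log|\mathcal X|-\sup\lambda_j\ge cu.$$
For smaller $u$ we have $\|\mathbf Q-\mathbf Q^*\|\ge cu$, and the claim follows from (9).

We always have $\|\mathbf Q-\mathbf Q^*\|\le Ku$. The bound in Lemma 2 is therefore at most $K(\rho+\sqrt Nu)$. For smooth $j$ this follows from Lemma 3, and otherwise from the boundedness of $\Theta$. Substituting in (20),
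$$\log\frac{\bar L_n(j,\mathbf Q)}{L_n(j,\mathbf Q)}-N\lambda_j(\mathbf Q)\ge Z_n-K\rho+cN\min\{u^2,u\}-\big(\|\xi_n\|+K\sqrt N\big)u.$$
If $u\ge1$, the sum of the last two terms is nonnegative for small $c_0$ and large $N$. If $u<1$, completing the square bounds that sum below by $-K(1+\|\xi_n\|^2/N)$. For large $K_0$, the right side is thus at least $\log2$ for every $\mathbf Q$. This proves (19).

*Step 3: the delay after $\sigma_j$.* Choose $0<c_1\le\min\{1,\,c_0/2,\,\mu/(16K_0)\}$. Let $m$ be an integer with $4K_0\rho/\mu\le m\le c_1N$, and put $n=\sigma_j+m$. Consider the event
$$Z_n-Z_{\sigma_j}\ge\mu m/2,\qquad\|\xi_{\sigma_j}\|\le\sqrt{c_1mN}.$$
The samples after $\sigma_j$ are again i.i.d. $P_i$. By Hoeffding's inequality and (16), the event fails with probability at most $Ke^{-cm}$.

On the event, $\|\xi_n\|\le\|\xi_{\sigma_j}\|+m\le2\sqrt{c_1mN}\le c_0N$. Moreover,
$$K_0\big(\rho+\|\xi_n\|^2/N\big)\le\mu m/4+4K_0c_1m\le\mu m/2\le Z_n.$$
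By (19), for all $m$ in the stated range,
$$\mathbb P(\tau_j>\sigma_j+m)\le Ke^{-cm}.\tag{21}$$
We sum over $m$, using (21) at $m=\lfloor c_1N\rfloor$ for all larger $m\le N^2$. This gives
$$\mathbb E\big(\min\{\tau_j,N^2\}-\sigma_j\big)^+=O(\rho).$$

Now let $\sigma=\max_{j\in J}\sigma_j$. For $j\notin J\cup\{i\}$ we have $t_j<t^\lambda(i,\mathbf P)$. Apply (16) and (21) with $y$ and $m$ equal to small multiples of $N$. They show that $\tau_j\le\sigma$ except with probability $Ke^{-cN}$. Since $T\le\min\{N^2,\max_{j\ne i}\tau_j\}$, we conclude that
$$\mathbb E(T-\sigma)^+=O(r_N).\tag{22}$$

*Step 4: no competitor stops much before $\sigma$.* Let $(T',\phi')$ be as in part 2, and let $j\in J$. A change of measure gives
$$\mathbb E\big[e^{-Z_{T'}};\phi'=i\big]=e^{N\lambda_j(\mathbf Q^j)}\,\mathbb P_{j,\mathbf Q^j}(\phi'=i)\le\Gamma_N.$$
Since $(-z)^+\le\log(1+e^{-z})$, Jensen's inequality yields
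$$\mathbb E\big[(-Z_{T'})^+;\phi'=i\big]\le\log(1+\Gamma_N).$$
On $\{\phi'=i,\ T'<\sigma_j\}$, apply Wald's identity to the walk restarted at $T'$. The conditional mean of $\sigma_j-T'$ is then at most $((-Z_{T'})^++K)/\mu$. On $\{\phi'\ne i\}$, (17) gives
$$\mathbb E[\sigma_j;\phi'\ne i]\le(t_j+1)N\,\mathbb P(\phi'\ne i)+O(1)=O(1).$$
Summing over $j\in J$,
$$\mathbb E(\sigma-T')^+=O\big(1+\log(1+\Gamma_N)\big).\tag{23}$$
Adding (22) and (23) proves (11).

*Step 5: the expected stopping time.* Consider $\Phi^\lambda$ with the nearest-neighbor rule replaced by abstention. This test has the same stopping time $T$. By (15), it satisfies the second hypothesis of part 2 with $\Gamma_N=1/2$. It outputs $i$ unless $\tau_i<\infty$ or $\max_{j\ne i}\tau_j>N^2$. Both events are exponentially unlikely by (15), (17) and (21).

Hence (23) applies with $T'=T$, and together with (22) it gives $\mathbb E|T-\sigma|=O(r_N)$. Part 1 now follows from (18). ∎

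### D. Proofs of Theorem 2 and the Corollaries

For Theorem 2, use $\Phi^\lambda$ with the profile (12), $M=2$ and $a=1$. When $i=1$ we have $J=\{2\}$ and $t_2=t_\gamma$.

Part 1 is (10). Part 2 follows from Lemma 4 and the first part of Theorem 5. The strict inequality $t_\gamma<1$ for $\gamma\le B$ holds because $\zeta_2\ge D(P_1\|P_2)>B$, by Jensen's inequality and (2).

For part 3, note that $F_{2,t_2}(\mathbf Q^2)=0$ and $Q^2_2\ne P_1$ imply $\lambda_2(\mathbf Q^2)>0$. So $\mathbf Q^2$ is proper. The first bound now follows from part 2 and (11) with $\Gamma_N=N^{O(1)}$.

Suppose next that $B(P_1,R_\gamma)>\gamma$. By Lemma 4, $\mathbf Q^2=(P_1,R_\gamma)$ and $r_N=1$. Convexity of $B(P_1,\cdot)$ gives $B(P_1,P_2)\ge B(P_1,R_\gamma)>\gamma$. The assumed error bound therefore applies at both $\mathbf P$ and $\mathbf Q^2$. The second bound follows from (11) with $\Gamma_N=O(1)$.

For part 4, let $\gamma'>B$. Consider the profile with $\lambda_1(P_1,P_2)=\lambda_2(P_2,P_1)=\gamma'$ and all other values zero. It violates Definition 1 at $\mathbf V=(G,G)$, where $G\propto\sqrt{P_1P_2}$, since both divergences equal $B$. By Theorem 4, no test attains it.

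Corollary 1 is Theorem 5 combined with Lemma 4.

For Corollary 2, choose $\gamma$ larger than the maxima over $\mathcal K$ of $B_a$ and $\zeta_j$, for both orders of the classes. Lemma 4 gives $t_j=a$ and smoothness, so $\mathbb E_{i,\mathbf P}T=aN+O(1)$. Evaluating the left side of (1) at $V\propto\sqrt{P_1P_2}$ shows that $B_a<B$ at proper pairs. The second term of (10) is thus eventually smaller than the first, which gives the error bounds. ∎

## Appendix: Proof of Theorem 3

*Part 1.* We may assume $s=s_\gamma<\infty$. Since $R_\gamma\ge P_2/(1+s)$ and $R_\gamma\ge sP_1/(1+s)$, equation (4) gives
$$\gamma\le\log(1+s)+s\log(1+1/s)\le\log(1+s)+1.$$
The claim follows because $t_\gamma\le1$.

*Part 2.* We construct $cN^{\kappa/2}$ disjoint error events, each of probability at least $ce^{-N\gamma}$.

For small $\gamma$ there is $s>0$ such that $V=P_2+s(P_2-P_1)$ has full support and
$$D(V\|P_2)+sD(P_1\|P_2)=\gamma.$$
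The left side has $s$-derivative at least $D(P_1\|P_2)>0$. By the implicit function theorem, for $U$ in a small neighborhood of $P_1$ there are $s_U$ and $V_U=P_2+s_U(P_2-U)$, continuous in $U$, with
$$D(V_U\|P_2)+s_UD(U\|P_2)=\gamma,\qquad|s_U-s|\le s/4.$$
All constants below are uniform over this neighborhood.

Let $\mathbb P_U$ draw $X_1^N$, $X_2^N$ and the test samples from $P_1$, $V_U$ and $U$, respectively. Let $Z_n+N\gamma$ be its log-likelihood ratio against $\mathbb P_{2,\mathbf P}$ at time $n$. Under $\mathbb P_U$, the process $Z_n$ has bounded increments and mean $(n-Ns_U)D(U\|P_2)$. Let $\sigma$ be the first $n$ with $Z_n\ge K_3$, where $K_3$ is a constant chosen below.

Let $E_U$ be the event that $|\sigma-Ns_U|\le K_2\sqrt N$ and
$$N\|\hat X_1-P_1\|+N\|\hat X_2-V_U\|+\max_{n\le\sigma}n\|\hat Y_n-U\|\le K_1\sqrt N.$$
As in Step 1 of Section IV-C, we can fix $K_1$ and $K_2$, independently of $K_3$, so that $\mathbb P_U(E_U)\ge1/2$ for large $N$. The event $E_U$ is determined at time $\sigma$, and $Z_\sigma\le K_3+K$ on it. A change of measure gives
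$$\mathbb P_{2,\mathbf P}(E_U)\ge ce^{-N\gamma}.\tag{24}$$

We next check that the test of Theorem 1 errs on $E_U$. Since $V_U+s_UU=(1+s_U)P_2$, the pooled type $\hat R_2$ at time $\sigma$ is within $K/\sqrt N$ of $P_2$. Hence $(N+\sigma)D(\hat R_2\|P_2)$ is bounded by a constant that does not depend on $K_3$. Take $K_3$ to be this constant. Types maximize likelihoods, so (3) gives
$$N\gamma+K_3\le N\gamma+Z_\sigma\le ND(\hat X_2\|P_2)+\sigma D(\hat Y_\sigma\|P_2)\le S_2(\sigma)+K_3.$$
Thus $S_2(\sigma)\ge N\gamma$. For $n\le\sigma$, (3) and the bound $D(\cdot\|P_1)\le K\|\cdot-P_1\|$ give
$$S_1(n)\le K\big(\sqrt N+N\|U-P_1\|\big)<N\gamma,$$
provided the neighborhood is small and $N$ is large. On $E_U$, the test therefore stops by time $\sigma<N^2$ and outputs class 1.

Finally, on $E_U$ the type $\hat Y_{\lfloor sN/2\rfloor}$ is within $K_4/\sqrt N$ of $U$, for a constant $K_4$. The neighborhood contains $cN^{\kappa/2}$ points $U$ at mutual distances greater than $2K_4/\sqrt N$. Their events $E_U$ are disjoint, and summing (24) completes the proof. ∎
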